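\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{Exact Structure Learning in Loopy Physical Flow Networks with Unknown Nonlinear Flow Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In power, gas and water networks, the flow on an edge is a monotone function of the difference between the potentials at its ends. Deka, Backhaus and Chertkov showed that, under independent nodal injections, a radial network can be learned from its potentials without knowledge of these functions. They left loopy and lossy networks open, and the later guarantees for loopy networks concern linear flows. We show that the distribution of the potentials determines every network without triangles. The flow functions may be unknown, nonlinear, lossy and different on each edge, subject to a growth condition. The injections may have any unknown positive continuous densities with monotone tails. The edges are found from a cross ratio of the joint density, which diverges for adjacent nodes and stays bounded for all other pairs. For lossless networks with bounded degrees, bounded slopes and regular densities, we give a learning algorithm with polynomial time and sample complexity, and we prove that polynomially many samples are necessary. Triangles cannot be identified in general, but we show that they can for several classes of non-Gaussian injections and for the standard gas and water laws.
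\end{abstract}

\section{Introduction}
Infrastructure networks carry a commodity along edges that can be switched in and out of service. Their control requires the current set of operational edges, which is often not metered. Nodal potentials, such as voltages and pressures, are easier to obtain. It is therefore natural to ask whether potentials alone reveal the operational edges. Gas and water networks make this question difficult, because their flow functions are nonlinear and they often contain cycles for reliability. In this paper we show that \textit{the distribution of the potentials identifies a loopy network even when its nonlinear flow functions and its injection distributions are both unknown}.

\subsection{Prior Work}
Deka, Backhaus and Chertkov \cite[Theorem 3]{DBC} proved that a lossless radial network with monotone flow functions and independent injections is the minimum spanning tree for the weights $\mathrm{Var}(\pi_a-\pi_b)$, where $\pi_a$ is the potential at node $a$. Their proof uses the fact that each edge flow in a tree is a sum of injections. This fails on a cycle, and they list loopy and lossy networks as future work.

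Progress on loopy networks has come from linear flow models; see the survey \cite{tutorial}. The closest result is due to Deka, Talukdar, Chertkov and Salapaka \cite{bulk,meshed}. Extending the radial rule of \cite{bolognani}, they recover any triangle-free linear network from the signs in the inverse covariance matrix of the potentials. They also handle triangles under inequalities on the line parameters and injection variances. Rayas, Anguluri and Dasarathy \cite{rayas} learn linear networks from logarithmically many samples, given the injection covariance and an incoherence condition. For gas networks, \cite{wang} tests a proposed topology against sensor data.

Nonlinear cycles are also a known obstacle in causal inference. They can destroy the conditional independences that hold in linear models \cite{spirtes}. Mooij et al.\ \cite{mooij} obtain generic identifiability for cyclic additive noise models with two variables and Gaussian noise.

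We borrow several tools. Cross ratios are a classical measure of dependence \cite{karlin}. The search over conditioning sets in our algorithm follows Bresler, Mossel and Sly \cite{bms}. Our treatment of triangles uses two ideas from source separation, namely non-Gaussianity \cite{comon} and the boundary of the support \cite{babaie}.

\subsection{Contribution of This Work}
Our main result, Theorem~\ref{main}, extends the exact recovery theorem of \cite{DBC} from trees to all connected triangle-free graphs, and from lossless to lossy edges. It also extends the triangle-free guarantee of \cite{bulk,meshed}, for scalar potentials, from linear to unknown nonlinear flow functions. It needs no genericity, no smallness of the nonlinearity and no moments of the injections. To our knowledge, it is the first exact recovery theorem for loopy nonlinear flow networks from potentials alone. We do assume a growth condition on the flow functions and regular injection densities, which \cite{DBC} does not need for trees. We show that some condition on the injection distributions is unavoidable once cycles are allowed.

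Under quantitative assumptions, Theorem~\ref{finite} gives recovery in polynomial time from polynomially many samples. Theorem~\ref{lower} shows that the logarithmic sample sizes of linear models are impossible here. Theorem~\ref{triangles} gives four classes in which every connected graph is identifiable.

Section~\ref{sec:model} describes the flow model. Section~\ref{sec:trends} derives trends in the density of the potentials, and Section~\ref{sec:learning} uses them to learn the structure. Section~\ref{sec:examples} gives examples that mark the limits of learning, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\section{Flow Models for Loopy Networks}\label{sec:model}
\textbf{Loopy Structure}: The nodes are $0,1,\dots,n$, where $n\ge2$ and $0$ is the reference node. The operational graph $\mathcal G$ is simple and connected. Its edges belong to a known set $\mathcal E$ of permissible edges, which may contain all pairs. We write $a\sim b$ if $(ab)$ is operational. Let $N_a$ consist of $a$ and its neighbors in $\mathcal G$, with the reference node removed. The standard basis vector for node $a$ is $e_a$.

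\textbf{Flow Models}: The flow that leaves $a$ towards a neighbor $b$ is $h_{ab}(\pi_a-\pi_b)$, where $h_{ab}$ is a continuous, strictly increasing bijection of $\R$. The injection at a node $c\ne0$ is
\begin{equation}\label{balance}
P_c=F_c(\pi),\qquad F_c(x)=\sum_{v\sim c}h_{cv}(x_c-x_v).
\end{equation}
The network is \emph{lossless} if $h_{ba}(-u)=-h_{ab}(u)$ on every edge. In that case $h_{ab}$ is the inverse of the function $g_{ab}$ of \cite{DBC}.

The function $F_c$ increases in $x_c$, decreases in the potentials of the neighbors of $c$, and depends on no other coordinate. We identify potential vectors that differ by a common shift, and take densities with respect to the coordinates $x_c-x_0$. Changing $x_0$ alone is then a well-defined operation.

\textbf{Assumption 1:} There is $K\ge1$ such that, for all $a\sim b$ and $|u|\ge K$, the function $h_{ab}$ is continuously differentiable, $uh_{ab}(u)>0$, and
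\[
\frac1K\le\frac{u\,h_{ab}'(u)}{h_{ab}(u)}\le K,\qquad |h_{ab}(u)|\le K|h_{ba}(-u)|.
\]

The last inequality says that large flows at the two ends of an edge are comparable. It is automatic without losses. Integrating the first one gives
\begin{equation}\label{growth}
\lambda^{1/K}\le h_{ab}(\lambda u)/h_{ab}(u)\le\lambda^K\qquad(|u|\ge K,\ \lambda\ge1).
\end{equation}

\textbf{Power, Gas and Water Networks}: The standard models have the form
\begin{equation}\label{power}
h_{ab}(u)=\alpha_{ab}\,\mathrm{sign}(u-\beta_{ab})\,|u-\beta_{ab}|^{\gamma_{ab}},\qquad \alpha_{ab},\gamma_{ab}>0.
\end{equation}
The exponent is $1$ for DC power flow, $1/2$ for gas, and about $0.54$ for the Hazen--Williams law for water. The offset $\beta_{ab}$ represents a compressor or a pump. Any mixture of such lossless edges satisfies Assumption~1.

\section{Trends in the Density of Potentials in Loopy Networks}\label{sec:trends}
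We keep the independence assumption of \cite{DBC} and add a condition on the marginals.

\textbf{Assumption 2:} The injections $P_1,\dots,P_n$ are independent. Their densities $\rho_c$ are positive and continuous, and $\rho_c(y')\le K\rho_c(y)$ whenever $y$ lies between $0$ and $y'$.

For a suitable $K$, this holds for every positive continuous density whose two tails are eventually monotone. Examples are Gaussian, Laplace and Student densities of any location and scale, and their finite mixtures. Both assumptions remain true when $K$ is increased. Integrating the inequality in Assumption~2 from $0$ to $y'$, and from $y'/2$ to $y'$, shows that
\begin{equation}\label{decay}
|y|\rho_c(y)\le K,\qquad |y|\rho_c(y)\to0\quad\text{as }|y|\to\infty.
\end{equation}

\begin{lemma}\label{density}
The map $F$ is a homeomorphism from the space of potentials onto $\R^n$. Under Assumption~2, on any open set where all slopes $h'_{cv}(x_c-x_v)$ are continuous and positive, $\pi$ has the density
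\begin{equation}\label{p}
p(x)=\tau(x)\prod_{c\ne0}\rho_c(F_c(x)),\qquad
\tau(x)=\sum_{\mathcal T}\prod_{c\ne0}h'_{c\mathcal T(c)}(x_c-x_{\mathcal T(c)}).
\end{equation}
Here $\mathcal T$ runs over the spanning trees of $\mathcal G$ rooted at $0$, and $\mathcal T(c)$ is the parent of $c$.
\end{lemma}
See the Appendix for the proof. Under Assumption~1, Eq.~\eqref{p} applies wherever all coordinates of $x$ are more than $K$ apart.

The factor $\tau$ is constant for linear flows and is a product over edges for a tree. In a nonlinear loopy network it can couple distant nodes. The next lemma isolates its effect.

\begin{lemma}\label{ratio}
Let $a\ne b$. Let $x$ and $x'$ be points where Eq.~\eqref{p} applies that differ only in coordinate $a$. Put $R_c=\rho_c(F_c(x'))/\rho_c(F_c(x))$. Then
\[
\frac{p(x')}{p(x)}=JUW,\qquad J=\frac{\tau(x')}{\tau(x)},\quad
U=\prod_{c\in N_a\setminus N_b}R_c,\quad W=\prod_{c\in N_a\cap N_b}R_c.
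\]
The factor $U$ does not depend on $x_b$. The factor $J$ is a weighted average of products of slope ratios, with at most one ratio for each edge at $a$.
\end{lemma}
\begin{proof}
$F_c$ depends on $x_a$ only if $c\in N_a$, and on $x_b$ only if $c\in N_b$. A ratio of two sums of positive terms is a weighted average of the termwise ratios. A spanning tree uses each edge in at most one direction.
\end{proof}

\textbf{Definition 1:} Let $a\ne0$ and $b\ne a$. Fix the other coordinates at any values $z_v$ that are more than $K$ apart. Write $q(s,t)$ for the value of $p$ at $x_a=s$, $x_b=t$. For large $s$, the \emph{cross ratio} of the pair is
\[
\Phi_{ab}(s)=\sup_{t>2s+K}\ \liminf_{t_0\to-\infty}\
\frac{q(2s,t)\,q(s,t_0)}{q(s,t)\,q(2s,t_0)}\ \in[0,\infty].
\]
It measures how much the odds of $\pi_a=2s$ against $\pi_a=s$ can rise when $\pi_b$ moves from a low value to a high one.

\begin{theorem}\label{cases}
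Let Assumptions 1 and 2 hold on any connected graph.
\begin{enumerate}
\item If $a\not\sim b$, then $\limsup_{s\to\infty}\Phi_{ab}(s)<\infty$.
\item If $a\sim b$ and they have no common non-reference neighbor, then $\Phi_{ab}(s)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $s$ large, and then $t_0$ sufficiently negative for this $s$. The letter $C$ denotes positive constants independent of $s,t,t_0$. We write $F_c(s,t)$ in the same way as $q(s,t)$.

Apply Lemma~\ref{ratio} with $x_a=s$ and $x'_a=2s$, once at $x_b=t$ and once at $x_b=t_0$. The factor $U$ cancels, so the fraction in Definition~1 equals
\begin{equation}\label{JW}
\frac{J(t)W(t)}{J(t_0)W(t_0)}.
\end{equation}
By Assumption~1 and Eq.~\eqref{growth}, a slope changes by at most a constant factor when a large argument is multiplied by a number in $[1,3]$. Hence the slope ratios lie in $[1/C,C]$ on every edge $(av)$ with $v\ne b$. At $x_b=t_0$, the same holds on the edge $(ab)$ if it is present.

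\textbf{Case 1}: Here $J(t)$ and $J(t_0)$ lie in $[1/C,C]$, and $W$ is a product over common neighbors $c$. For each of them and all $t>2s$,
\[
F_c(2s,t)<F_c(s,t)<0,\qquad 0<F_c(2s,t_0)<F_c(s,t_0).
\]
Assumption~2 gives $R_c(t)\le K$ and $R_c(t_0)\ge1/K$. Thus \eqref{JW} is at most $C$.

\textbf{Case 2}: Here $W=R_aR_b$, with $R_b$ omitted if $b=0$. At $t_0$ we have
\[
0<F_a(s,t_0)<F_a(2s,t_0),\qquad F_b(2s,t_0)<F_b(s,t_0)<0.
\]
Thus $W(t_0)\le K^2$, and the denominator of \eqref{JW} is at most $C$.

We now choose $t$ so that the injection at $a$ has a fixed value at $(2s,t)$ and lies far in the tail at $(s,t)$. Write
\[
F_a(s,t)=A(s)-k(t-s),\qquad A(s)=\sum_{v\sim a,\ v\ne b}h_{av}(s-z_v),\qquad k(d)=-h_{ab}(-d).
\]
Since $A(2s)\ge0$, there is $d\ge2K$ with $k(d)=A(2s)+k(2K)$. Take $t=2s+d$. Then
\[
F_a(2s,t)=-k(2K),\qquad F_a(s,t)=-k(2K)-\Gamma,
\]
where
\[
\Gamma=[A(2s)-A(s)]+[k(d+s)-k(d)].
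\]
Both brackets are nonnegative. If $a$ has a neighbor other than $b$, the first tends to infinity by Eq.~\eqref{growth}. Otherwise $d=2K$ and the second does. So $\Gamma\to\infty$, and Eq.~\eqref{decay} gives
\begin{equation}\label{gain}
R_a(t)/\Gamma\to\infty.
\end{equation}
All flows leaving $b$ are positive at $(2s,t)$. Hence $0<F_b(2s,t)<F_b(s,t)$, and $R_b(t)\ge1/K$.

It remains to bound $J(t)$ from below. By Assumption~1, both $h'_{ab}(-u)$ and $h'_{ba}(u)$ are within a constant factor of $k(u)/u$ for $u\ge K$. The slope ratio on $(ab)$, in either direction, is therefore at least
\[
\frac1C\cdot\frac{k(d)}{k(d+s)}\ \ge\ \frac1C\cdot\frac{k(d)}{k(d)+\Gamma}\ \ge\ \frac1C\cdot\frac{k(2K)}{k(2K)+\Gamma}.
\]
Lemma~\ref{ratio} now gives $J(t)\ge1/(C\Gamma)$. Hence \eqref{JW} is at least $R_a(t)/(C\Gamma)$, which tends to infinity by Eq.~\eqref{gain}.
\end{proof}

\section{Structure Learning with Full Observation}\label{sec:learning}
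In a graph without triangles, the two cases of Theorem~\ref{cases} cover all pairs of nodes. This gives our main result.

\begin{theorem}\label{main}
Let $\mathcal G$ be connected and triangle-free, and let Assumptions 1 and 2 hold. Then, for $a\ne0$ and $b\ne a$,
\[
(ab)\text{ is operational}\iff\lim_{s\to\infty}\Phi_{ab}(s)=\infty.
\]
In particular, two such networks with the same distribution of potentials have the same edges, whatever their flow functions and injection densities.
\end{theorem}
\begin{proof}
The equivalence follows from Theorem~\ref{cases}. Given two networks, take a value of $K$ that serves for both. Their densities are continuous, and hence equal, on the open set where all coordinates are more than $K$ apart. For large $s$, Definition~1 uses only points of this set.
\end{proof}

For linear flows and Gaussian injections, the fraction in Definition~1 is $\exp(-\Theta_{ab}\,s(t-t_0))$ when $a,b\ne0$, where $\Theta$ is the inverse covariance matrix. In that case Theorem~\ref{main} reduces to the sign rule of \cite{bulk}.

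To learn from finitely many samples, we use quantitative assumptions.

\textbf{Assumption 3:} The network is lossless and its degrees are at most $\Delta$. Each $h_{ab}$ is continuously differentiable with $1/K\le h'_{ab}\le K$. For some numbers $\mu_c$, the variables $P_c-\mu_c$ satisfy Assumption~2 and $\mathbb E|P_c-\mu_c|\le K$. Their log-densities are locally Lipschitz, with slope at $y$ at most $K(1+|y|)^K$ in absolute value.

The observer knows only $K$ and $\Delta$. These determine $\theta=4K^{6\Delta}$, integers $r\le H$ and a width $\epsilon>0$, all specified in the Appendix.

\textbf{Test$(a,b,S)$:} Let $S$ be a nonempty set of nodes other than $a$ and $b$, and fix $o\in S$. Represent a sample $x$ by the coordinates $x_v-x_o$ for $v\in(S\cup\{a,b\})\setminus\{o\}$. Partition this coordinate space into cubes of side $\epsilon$, and split the samples into equal batches. In each batch, let $Q$ be the cube that contains the first sample. Let $M(s,t)$ count the other samples of the batch that lie in $Q+se_a+te_b$. The batch votes \emph{yes} if
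\[
M(r,t)\,M(0,-H)>16\,\theta\,M(0,t)\,M(r,-H)\quad\text{for some integer }t\in[r,H],
\]
and \emph{no} otherwise. The test returns the majority vote.

\textbf{Algorithm 1:} For each $(ab)\in\mathcal E$, labeled so that $a\ne0$:
\begin{enumerate}
\item Let $\mathcal S$ be the family of nonempty sets of at most $\Delta^2$ nodes, other than $a$ and $b$, that lie within two permissible edges of $a$.
\item Discard $(ab)$ if there is $S\in\mathcal S$ such that Test$(a,b,S\cup S')$ returns \emph{no} for every $S'\in\mathcal S$. Otherwise output $(ab)$.
\end{enumerate}

\begin{theorem}\label{finite}
Let $\mathcal G$ be connected and triangle-free, and let Assumption~3 hold. There is $C=C(K,\Delta)$ such that, for $0<\delta<1$, Algorithm~1 outputs exactly the operational edges with probability at least $1-\delta$ from
\[
m\ge C\,n^{4\Delta^2+2}\log(n/\delta)
\]
independent samples of the potentials.
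\end{theorem}
The proof, including the choice of batches, is in the Appendix.

\textbf{Algorithm Complexity:} For fixed $K$ and $\Delta$, a test takes $O(m)$ operations. If the permissible graph has maximum degree $D$, there are at most $|\mathcal E|D^{4\Delta^2}$ tests. If all pairs are permissible, there are at most $(n+1)^{2\Delta^2+2}$. The running time is polynomial in $n$ in both cases.

\textbf{Extension to Networks with Triangles}: By Theorem~\ref{cases}, the cross ratio never reports a false edge, and it can miss only edges that lie in triangles. In several classes these edges are identifiable too. Write $\psi_c=\log\rho_c$.

\begin{theorem}\label{triangles}
Within each of the following classes of lossless networks on arbitrary connected graphs, the distribution of the potentials determines the edges.
\begin{enumerate}
\item[(a)] Each $h_{ab}$ is $C^1$ with $1/K\le h'_{ab}\le K$, Assumption~2 holds, and each $\psi_c$ is $C^2$ outside a bounded interval with $\psi_c''(y)\to0$ as $|y|\to\infty$.
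\item[(b)] The same as (a), except that $\psi_c''(y)\to-\infty$.
\item[(c)] The injections are independent, and the support of each is an interval of positive length other than $\R$.
\item[(d)] Assumption~2 holds, and the flow functions have the form \eqref{power} with all $\gamma_{ab}<1$.
\end{enumerate}
\end{theorem}
Classes (a) and (b) have tails that are respectively heavier and lighter than Gaussian. Class (c) covers bounded or one-sided loads, with no smoothness or growth condition on the flow functions. Class (d) covers gas and water. The proof is in the Appendix.

\section{Examples and Limits}\label{sec:examples}
In place of simulations, we give three constructions that show which restrictions are needed.

\textbf{Triangles}: Take the path $0$--$1$--$2$ with linear flows, unit conductances and independent standard Gaussian injections. The covariance of $(\pi_1,\pi_2)$ is the matrix $\Sigma$ below. The triangle with conductances $3,4,4$ on $(01),(12),(02)$ has the reduced Laplacian $L$, and
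\[
\Sigma=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad
L=\begin{pmatrix}7&-4\\-4&8\end{pmatrix},\qquad
L\Sigma L=\begin{pmatrix}10&0\\0&160\end{pmatrix}.
\]
With independent centered Gaussian injections of variances $10$ and $160$, the triangle has the same distribution of potentials as the path. So Theorem~\ref{main} fails if triangles are allowed.

\textbf{Discrete Injections}: Take a hexagon through node $0$ with linear flows and unit conductances. Let the $P_c$ be independent and uniform on $\{0,\lambda_c\}$, where $\lambda_1,\dots,\lambda_5$ are linearly independent over $\mathbb Q$. The potential drop on each edge is a combination of the $P_c$ with nonzero rational coefficients. It therefore takes distinct values in the $32$ states.

Add a chord of small conductance $\eta$ from $0$ to the opposite node. In each state, subtract the chord's flow from the three edges on one side of the hexagon. This preserves every nodal balance. It changes three flow functions by $O(\eta)$ at $32$ distinct points each, and smooth interpolation keeps them increasing when $\eta$ is small. The two triangle-free networks have identical potentials. Thus independence alone, which suffices for trees, does not suffice with cycles.

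\textbf{Few Samples}: A similar effect occurs with Gaussian injections when the samples visit different parts of the flow functions. We prove the following in the Appendix.

\begin{theorem}\label{lower}
For $\Delta=4$, an absolute constant $K$ and all large $n$, no procedure that uses $m\le n^{1/7}$ samples recovers every triangle-free network satisfying Assumption~3 with probability at least $2/3$. This holds even if the injections are known to be standard Gaussian and only one edge is in doubt.
\end{theorem}

\section{Conclusions}\label{sec:conclusions}
We have shown that learning a flow network without knowing its flow functions does not require a radial structure. A cross ratio of the density of the potentials identifies all triangle-free networks under Assumptions 1 and 2, including lossy ones. Under Assumption~3 the sample complexity lies between two powers of $n$. The exponents are far apart and the constants in Algorithm~1 are large, so a practical method remains to be found. Our finite-sample bound also does not cover the exact gas and water laws, whose slopes are unbounded. Measurement noise and unobserved nodes are further open directions.

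\appendix
\textbf{Proof of Lemma~\ref{density}}: Solvability results of this kind are classical \cite{rheinboldt}; we include a short argument. Set $x_0=0$. Suppose $F(x)=F(x')$ and $\max_v(x_v-x'_v)>0$. Node $0$ does not attain the maximum. By connectivity, some node $c$ that attains it has a neighbor that does not. Then $F_c(x)>F_c(x')$, a contradiction. Exchanging $x$ and $x'$ shows that $F$ is injective.

Now take a sequence with $\max_vx_v\to\infty$. Along a subsequence, the gap between each coordinate and the maximum converges in $[0,\infty]$. Some gap has a finite limit, while that of node $0$ does not. So some node $c$ with a finite limit has a neighbor with an infinite one. One term of $F_c$ tends to infinity and the others are bounded below, so $F_c\to\infty$. The case $\min_vx_v\to-\infty$ is symmetric. Thus $F$ is proper, and its image is closed. By invariance of domain $F$ is open, so it is a homeomorphism onto $\R^n$.

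The Jacobian matrix of $F$ is the reduced Laplacian of the directed graph with weights $h'_{cv}(x_c-x_v)$. By the directed matrix-tree theorem \cite{tutte}, its determinant is the sum $\tau(x)$ in Eq.~\eqref{p}, which is positive. The change of variables formula completes the proof. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{finite}}: Replace $F_c$ by $F_c-\mu_c$, and let $\rho_c$ be the density of $P_c-\mu_c$. Constants $C$ depend only on $K$ and $\Delta$.

\emph{Parameters.} The density $\rho_c$ gives mass at least $1/2$ to $[-2K,2K]$, and $\rho_c\le K\rho_c(0)$. Hence $\rho_c(0)\ge1/(8K^2)$. On any bounded interval, $\log\rho_c$ therefore has a lower bound and a Lipschitz constant that depend only on $K$ and the interval. Choose, in this order:
\begin{itemize}
\item $Y=40(\Delta+1)K+1$, and such a lower bound $\omega>0$ for $\rho_c$ on $[-2Y-K-2,0]$;
\item an integer $r\ge KY$ with $\omega r/(4K^{4\Delta+5})>256\,\theta$;
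\item $H=\lceil K(3Y+1+\Delta Kr)\rceil$;
\item $\epsilon\le1/(2\Delta K)$ so small that, for $|y|\le Y+\Delta Kr$, each $\log\rho_c(y)$ changes by at most $(\log2)/(2\Delta+2)$ over a distance $2\Delta K\epsilon$.
\end{itemize}
Let $S^*$ be the set of nodes, other than $a$ and $b$, within two operational edges of $a$. Then $1\le|S^*|\le\Delta^2$. Fix $S\supseteq S^*$ with $|S|\le2\Delta^2$. We show that a batch of Test$(a,b,S)$ votes correctly with probability at least $3/4$. We identify a cube with the set of potential vectors that it represents.

\emph{Step 1: the counts are accurate.} Let $\mathcal A$ be the set of $x$ such that $\|F(x)\|_1\le20Kn$ and $|F_c(x)|\le Y-1$ for all $c\in N_a\cup N_b$. Markov's inequality gives $\mathbb P(\mathcal A)\ge0.9$. Let $w=x-F^{-1}(0)$, normalized by $w_0=0$. Cauchy--Schwarz along a path to node $0$, followed by summation by parts, gives
\[
\|w\|_\infty^2\le n\sum_{\text{edges }(cv)}(w_c-w_v)^2\le Kn\sum_{c\ne0}w_cF_c(x)\le Kn\|w\|_\infty\|F(x)\|_1.
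\]
So $\|w\|_\infty\le20K^2n^2$ on $\mathcal A$. The cubes have dimension at most $2\Delta^2+1$, so $\mathcal A$ meets at most $B=Cn^{4\Delta^2+2}$ of them. With probability at least $0.8$, the first sample $X$ lies in $\mathcal A$ and its cube satisfies $\mathbb P(\mathcal A\cap Q)\ge1/(10B)$. Fix such an $X$.

Put $\nu(s,t)=\mathbb P(Q+se_a+te_b)$ for $s\in\{0,r\}$ and integers $|t|\le H$. For $x\in\mathcal A$, this shift changes $\tau$ by at most a factor $K^{4\Delta}$. It changes $F_c$ only for $c\in N_a\cup N_b$, and these values stay bounded by $C$. Thus $p(x+se_a+te_b)\ge p(x)/C$, and $\nu(s,t)\ge1/(CB)$. Let the batch size be at least a large constant times $B$. By Chebyshev's inequality, with probability at least $0.95$, all the counts are within a factor $2$ of their means. It therefore suffices to prove that
\[
\chi(t)=\frac{\nu(r,t)\,\nu(0,-H)}{\nu(0,t)\,\nu(r,-H)}
\]
is at most $\theta$ for all integers $t\in[r,H]$ if $a\not\sim b$, and exceeds $256\,\theta$ for one of them if $a\sim b$.

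\emph{Step 2: reduction to pointwise ratios.} The ratio $\nu(r,t)/\nu(0,t)$ is a weighted average over $x\in Q$ of
\[
\frac{p(x+re_a+te_b)}{p(x+te_b)}=J(x,t)\,U(x)\,W(x,t).
\]
Lemma~\ref{ratio} gives $K^{-2\Delta}\le J\le K^{2\Delta}$. For $c\in N_a$, all arguments of $F_c$ belong to $S\cup\{a,b\}$. So $F_c$ varies by at most $2\Delta K\epsilon\le1$ on $Q$ and on each translate of $Q$. In particular, $|F_c|\le Y$ on $Q$. By the choice of $\epsilon$, $U(x)$ is within a factor $2$ of $U(X)$.

\emph{Step 3: non-edges.} For a common neighbor $c\ne0$, $x\in Q$ and $t\ge r$,
\[
F_c(x+te_b)\le Y-t/K\le0,\qquad F_c(x+re_a-He_b)\ge-Y-Kr+H/K\ge0.
\]
Since $F_c$ decreases in $x_a$, Assumption~2 gives $W(x,t)\le K^\Delta$ and $W(x,-H)\ge K^{-\Delta}$. Hence $\chi(t)\le4K^{6\Delta}=\theta$.

\emph{Step 4: edges.} Now $W=R_aR_b$, and statements about $F_b$ and $R_b$ are omitted if $b=0$. For $x\in Q$ we have $F_a(x-He_b)\ge0\ge F_b(x-He_b)$. Raising $x_a$ moves both values away from $0$, so $W(x,-H)\le K^2$.

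The function $f(t)=F_a(X+re_a+te_b)$ has slope in $[-K,-1/K]$. It satisfies $f(r)\ge F_a(X)\ge-Y$ and $f(H)\le Y+\Delta Kr-H/K\le-2Y-1$. Let $t$ be the first integer in $[r,H]$ with $f(t)\le-2Y-1$. Then, for all $x\in Q$,
\[
-2Y-K-2\le F_a(x+re_a+te_b)\le-2Y.
\]
Removing $re_a$ lowers $F_a$ by at least $r/K$. Eq.~\eqref{decay} then gives $R_a\ge\omega r/K^2$.

In passing from $x$ to $x+re_a+te_b$, the value $F_a$ falls by at least $Y$, while the flows from $a$ to its other neighbors rise. So the flow from $b$ to $a$ rises by at least $Y$. The other flows leaving $b$ also rise. Hence $0\le F_b(x+re_a+te_b)\le F_b(x+te_b)$, and $R_b\ge1/K$. Altogether, $\chi(t)\ge\omega r/(4K^{4\Delta+5})>256\,\theta$.

\emph{Step 5: conclusion.} Use $\lceil8\log((n+1)^{2\Delta^2+2}/\delta)\rceil$ batches. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every test whose set contains the corresponding $S^*$ is correct. On this event, a non-edge is discarded by the choice $S=S^*$. An edge is kept, because for every $S$ the choice $S'=S^*$ returns \emph{yes}. \hfill$\blacksquare$

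\medskip
\textbf{Proof of Theorem~\ref{triangles}}: In each class we characterize the edges in terms of the distribution of $\pi$. For side lengths $r,r'\ge0$, put
\[
\Box\varphi(x)=\varphi(x)+\varphi(x+re_a+r'e_b)-\varphi(x+re_a)-\varphi(x+r'e_b).
\]
In classes (a) and (b), Lemma~\ref{ratio} gives
\begin{equation}\label{box}
\Big|\Box\log p-\sum_{c\in N_a\cap N_b}\Box\psi_c(F_c)\Big|\le C_0:=4n\log K.
\end{equation}

\emph{(a)} Fix all coordinates except $x_a=s$ and $x_b=t$. We show that $a\sim b$ if and only if
\[
\Lambda:=\sup_{R>0}\ \limsup_{s,t\to+\infty}\ \sup_{r,r'\le R}|\Box\log p|=\infty.
\]
For fixed $R$, Taylor's formula gives
\begin{equation}\label{taylor}
\Box\psi_c(F_c)=\psi'_c(F_c(x))\,\Box F_c+o(1)\qquad\text{as }|F_c(x)|\to\infty.
\end{equation}
A common neighbor $c$ has $\Box F_c=0$ and $F_c\to-\infty$, so its term in Eq.~\eqref{box} tends to $0$. Thus $\Lambda\le C_0$ for a non-edge.

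For an edge, label the ends so that $a\ne0$ and either $b=0$ or $a$ has another neighbor. This is possible by connectivity. Fix $r>0$ and let $s\to\infty$. Choose $t$ with $F_a(x)=0$; then $t\ge s-O(1)$. Choose $r'$ with $F_a(x+re_a+r'e_b)=0$; then $r\le r'\le R:=nK^2r$. At the other two corners $|F_a|\ge r/K$, so
\[
\Box\psi_a(F_a)\ge G(r):=2\psi_a(0)-2\sup_{|y|\ge r/K}\psi_a(y).
\]
By Eq.~\eqref{decay}, $G(r)\to\infty$ as $r\to\infty$. This settles the case $b=0$.

If $b\ne0$, we cancel the term of $b$ by sliding the rectangle along $e_a+e_b$. Sliding preserves the bounded quantities $\Box F_a$ and $\Box F_b$, and changes $F_a(x)$ at rate at least $1/K$. Since $\psi_a\to-\infty$ at both ends, there are points $y_\pm$ of arbitrarily large modulus with $\psi'_a(y_+)\le0\le\psi'_a(y_-)$. Fix them so far out that the error in Eq.~\eqref{taylor} is at most $1$. Slide until $F_a(x)=y_+$ if $\Box F_a\ge0$, and until $F_a(x)=y_-$ otherwise. The term of $a$ is now at most $1$, and the length of the slide is bounded in $s$.

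The sum $F_a+F_b$ is the total flow leaving $\{a,b\}$, which tends to infinity with $s$. Hence $F_b\to\infty$. By Eq.~\eqref{taylor} and $\psi''_b\to0$, the slide changes the term of $b$ by $o(1)$. The values of $\Box\log p$ on the two rectangles thus differ by at least $G(r)-1-2C_0-o(1)$. Therefore $\Lambda=\infty$.

\emph{(b)} Take $r=r'=1$. We show that $a\sim b$ if and only if $\Box\log p$ is unbounded above. The term of a common neighbor has the form
\[
\psi_c(y)+\psi_c(y-\sigma_1-\sigma_2)-\psi_c(y-\sigma_1)-\psi_c(y-\sigma_2),\qquad0\le\sigma_1,\sigma_2\le K.
\]
It is nonpositive for large $|y|$ by concavity, and bounded for the remaining $y$. This settles non-edges.

For an edge, label the ends so that $b$ is at least as close to node $0$ as $a$ is. Let $x(y)=F^{-1}(ye_a)$ and $u=u(y)=x_a(y)-x_b(y)$. The vector $dx/dy$ is the potential of a unit flow from $a$ to $0$ in a linear network with conductances in $[1/K,K]$. By the maximum principle it is largest at $a$. It is strictly smaller at $b$, because $b$ has a path to $0$ that avoids $a$. By compactness of the set of conductances, $u'(y)\ge\kappa$ for some $\kappa>0$.

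At $x(y)$, all terms in Eq.~\eqref{box} other than that of $a$ are bounded. Put $V=-\psi_a$, $\eta=1/(2K)$ and $\sigma(u)=h_{ab}(u+1)-h_{ab}(u)\in[2\eta,K]$. For some $\alpha\ge0$, the term of $a$ is
\[
[V(y+\alpha+\sigma(u))-V(y+\alpha)]-[V(y)-V(y-\sigma(u-1))].
\]
For large $y$, convexity bounds this from below by
\[
V'(y)\,[\sigma(u)-\sigma(u-1)]+\eta\,[V'(y+\eta)-V'(y)].
\]
The last bracket tends to infinity. If the term of $a$ were bounded above, then for all large $y$,
\[
\sigma(u-1)-\sigma(u)\ \ge\ \frac\eta2\cdot\frac{V'(y+\eta)-V'(y)}{V'(y)}\ \ge\ \frac\eta2\log\frac{V'(y+\eta)}{V'(y)}\ \ge\ 0.
\]
Integrate against $du=u'(y)\,dy$ over $[y_0,y_1]$ and let $y_1\to\infty$. The left side telescopes and is at most $K$. The integral of the logarithm diverges, because $u'\ge\kappa$ and $V'\to\infty$. This is a contradiction.

\emph{(c)} By Lemma~\ref{density}, the support of $\pi$ is the preimage under $F$ of a product of intervals. The points where exactly one $F_c$ is at an endpoint form a dense, relatively open part of its boundary. At such a point, consider small moves of a single coordinate. For an upper endpoint, the moves that leave the support are exactly raising $x_c$ and lowering the potential of a neighbor of $c$. For a lower endpoint the directions are reversed. Every edge has an end $c\ne0$, and the interval of $c$ has an endpoint. So $a\sim b$ if and only if, on some nonempty relatively open part of the boundary, one of $x_a,x_b$ cannot be raised and the other cannot be lowered.

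\emph{(d)} The density \eqref{p} is continuous off the hyperplanes $x_a-x_b=\beta_{ab}$, $a\sim b$. It is unbounded near every point of such a hyperplane, because $h'_{ab}\to\infty$ there and $(ab)$ belongs to a spanning tree. The distribution therefore determines these hyperplanes, and their normals give the edges. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{lower}}: Take a hexagon with opposite nodes $0$ and $v$. Attach to $v$ a path of $n-5$ further nodes, with linear flows and unit conductances. All injections are standard Gaussian, so the path delivers a flow $f\sim\mathcal N(0,n-5)$ to $v$. Let $Z$ be the vector of injections at the five non-reference nodes of the hexagon.

In network 1, the hexagon edges have conductance $c_1=6$. In network 2, they have conductance $c_2=3$, and there is a linear chord $(0v)$ of conductance $2$. Both networks are triangle-free. Let $L_1,L_2$ be the $5\times5$ reduced Laplacians of these parts. Then $L_1^{-1}e_v=L_2^{-1}e_v=:\bar x$, and $\bar x$ drops by $1/12$ on each hexagon edge oriented from $v$ to $0$. Fix $\sigma$ so that both matrices $\sigma^2L_i^2-I$ are positive definite.

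We now perturb the flow functions of the hexagon in network $i$ at random. Partition $\R$ into windows $I_k$ of length $\ell=n^{1/6}$. Draw independent vectors $\zeta_k\sim\mathcal N(0,\sigma^2L_i^2-I)$. If $\|\zeta_k\|_2\le\log n$, let $\xi_k$ be the flow on a fixed spanning tree of the hexagon with net outflows $-\zeta_k$ at the five nodes. Otherwise let $\xi_k=0$. In both cases $|\xi_{k,e}|\le3\log n$ on every edge $e$.

Let $\phi_k$ be a $C^1$ function supported in $I_k$, with $|\phi'_k|\le1/(3\log n)$, that equals $1$ at the points of $I_k$ at least $6\log n$ from its ends. On each hexagon edge $e$ use
\[
h_e(u)=c_iu+\sum_k\xi_{k,e}\,\phi_k(u).
\]
Its slopes lie in $[2,7]$, so Assumption~3 holds with an absolute $K$.

Consider a sample with $f/12\in I_k$. Suppose that $\|Z\|_2,\|\zeta_k\|_2\le\log n$ and that $f/12$ is at least $C\log n$ from the ends of $I_k$, for a large absolute $C$. Then all hexagon drops of the vector
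\begin{equation}\label{ideal}
x=f\bar x+L_i^{-1}(Z+\zeta_k)
\end{equation}
lie where $\phi_k=1$. So $x$ solves Eq.~\eqref{balance}, and by Lemma~\ref{density} it is the observed potential on the hexagon. The probability that these conditions fail for one of the $m$ samples, or that two samples use the same window, is
\[
O\!\left(\frac{m\log n}{\ell}+\frac{m^2\ell}{\sqrt n}\right)+o(1)=o(1).
\]
Outside this event, the data can be coupled to equal ideal data, generated by Eq.~\eqref{ideal} with a fresh $\zeta$ for each sample. In the ideal data, $L_i^{-1}(Z+\zeta)\sim\mathcal N(0,\sigma^2I)$ for both values of $i$, independently of the injections on the path. The drops on the path depend only on those injections. So the ideal data have the same distribution for both networks.

After averaging over the flow functions, the two distributions of the actual data are thus at total variation distance $o(1)$. A procedure that succeeded with probability $2/3$ on every network would force this distance to be at least $1/3$. \hfill$\blacksquare$

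\begin{thebibliography}{99}
\bibitem{DBC} D. Deka, S. Backhaus, and M. Chertkov, ``Tractable structure learning in radial physical flow networks,'' \emph{IEEE Conference on Decision and Control}, 2016. arXiv:1608.05064.
\bibitem{tutorial} D. Deka, V. Kekatos, and G. Cavraro, ``Learning distribution grid topologies: A tutorial,'' arXiv:2206.10837.
\bibitem{bulk} D. Deka, S. Talukdar, M. Chertkov, and M. Salapaka, ``Topology estimation in bulk power grids: Guarantees on exact recovery,'' arXiv:1707.01596.
\bibitem{meshed} D. Deka, S. Talukdar, M. Chertkov, and M. Salapaka, ``Graphical models in meshed distribution grids: Topology estimation, change detection and limitations,'' arXiv:1905.06550.
\bibitem{bolognani} S. Bolognani, N. Bof, D. Michelotti, R. Muraro, and L. Schenato, ``Identification of power distribution network topology via voltage correlation analysis,'' \emph{IEEE Conference on Decision and Control}, 2013.
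\bibitem{rayas} A. Rayas, R. Anguluri, and G. Dasarathy, ``Learning the structure of large networked systems obeying conservation laws,'' \emph{NeurIPS}, 2022. arXiv:2206.07083.
\bibitem{wang} Z. Wang and R. S. Blum, ``A statistical learning-based algorithm for topology verification in natural gas networks based on noisy sensor measurements,'' arXiv:2004.01087.
\bibitem{spirtes} P. Spirtes, ``Directed cyclic graphical representations of feedback models,'' \emph{Uncertainty in Artificial Intelligence}, 1995.
\bibitem{mooij} J. M. Mooij, D. Janzing, T. Heskes, and B. Sch\"olkopf, ``On causal discovery with cyclic additive noise models,'' \emph{NIPS}, 2011.
\bibitem{karlin} S. Karlin, \emph{Total Positivity}, Stanford University Press, 1968.
\bibitem{bms} G. Bresler, E. Mossel, and A. Sly, ``Reconstruction of Markov random fields from samples: Some observations and algorithms,'' \emph{SIAM J. Comput.}, vol. 42, 2013.
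\bibitem{comon} P. Comon, ``Independent component analysis, a new concept?'' \emph{Signal Processing}, vol. 36, 1994.
\bibitem{babaie} M. Babaie-Zadeh, C. Jutten, and K. Nayebi, ``A geometric approach for separating post non-linear mixtures,'' \emph{EUSIPCO}, 2002.
\bibitem{rheinboldt} W. C. Rheinboldt, ``On M-functions and their application to nonlinear Gauss--Seidel iterations and to network flows,'' \emph{J. Math. Anal. Appl.}, vol. 32, 1970.
\bibitem{tutte} W. T. Tutte, ``The dissection of equilateral triangles into equilateral triangles,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 44, 1948.
\end{thebibliography}
\end{document}
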